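# Growth Rates for the Number of Minimal Collider Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that if the bi-directed part of a maximal ancestral graph on $n$ vertices is confined to a class closed under marginalizing and conditioning, then the largest possible number of minimal collider paths is either at most quasi-polynomial, or $2^{n/2+o(n)}$, or $3^{n/3+o(n)}$. Two explicit families of graphs decide which case holds, and "quasi-polynomial" cannot be replaced by "polynomial".

---

Zhao, Zheng and Liu (2005) call a collider path *minimal* when omitting some of its non-endpoints never leaves a collider path. A single edge counts as such a path. They show that these paths determine the model of a maximal ancestral graph (MAG):

**Theorem 1 (Zhao, Zheng, Liu).** *The set of minimal collider paths is a complete invariant for Markov equivalence of MAGs.*

Ali, Richardson and Spirtes (2009b) showed that this invariant can be large. Subdividing every edge of the complete bi-directed graph on $k$ vertices gives $n=k(k+1)/2$ vertices and at least $k!/2$ minimal collider paths. This lower bound is $2^{\Theta(\sqrt n\log n)}$, strictly between polynomial and exponential. We ask whether it can be the true growth rate for a class of models closed under marginalizing and conditioning. More generally, which rates occur, and which graphs cause them?

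Let $\mathcal G$ be a bi-directed graph, and let $M$ and $C$ be disjoint sets of vertices. Marginalizing over $M$ and conditioning on $C$ gives a bi-directed graph on the other vertices, in which $a\leftrightarrow b$ exactly when $\mathcal G$ has a path from $a$ to $b$ with every non-endpoint in $C$ (Richardson and Spirtes, 2002, Section 4). We call this graph a *minor* of $\mathcal G$. A minor of a minor is a minor. A non-empty class $\mathfrak C$ of bi-directed graphs, taken up to isomorphism, is *closed* if it contains all minors of its members.

The *bi-directed part* of a MAG consists of all its vertices and its bi-directed edges. Let $f_{\mathfrak C}(n)$ be the largest number of minimal collider paths in a MAG with at most $n$ vertices whose bi-directed part lies in $\mathfrak C$. The other edges are unrestricted.

The *braid* $\mathcal B_{w,k}$ has $k$ layers of $w$ vertices each. Two vertices are joined when their layers are equal or consecutive.

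```
o-----o-----o-----o
| \ / | \ / | \ / |
|  X  |  X  |  X  |
| / \ | / \ | / \ |
o-----o-----o-----o
```

**Figure 1:** The braid $\mathcal B_{2,4}$. Every edge is bi-directed.

**Theorem 2.** *For a closed class $\mathfrak C$ exactly one of the following holds, the bounds being valid for large $n$.*

*(i) Some $\mathcal B_{2,k}$ is not in $\mathfrak C$, and*
$$f_{\mathfrak C}(n)\le 2^{O((\log n)^{3k+4})}.$$

*(ii) Every $\mathcal B_{2,j}$ is in $\mathfrak C$, some $\mathcal B_{3,k}$ is not, and*
$$2^{\lfloor n/2\rfloor}\le f_{\mathfrak C}(n)\le 2^{\,n/2+O(n^{4/5}(\log n)^{3k+1})}.$$

*(iii) Every $\mathcal B_{3,k}$ is in $\mathfrak C$, and*
$$3^{\lfloor n/3\rfloor}\le f_{\mathfrak C}(n)\le n^{O(1)}\,3^{n/3}.$$

Thus in a closed class a lower bound such as $(\sqrt n)!$ already forces $2^{\lfloor n/2\rfloor}$ paths. The power of the logarithm in (i) is correct up to a constant factor:

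**Theorem 3.** *For each $t\ge1$, the closed class $\mathfrak C$ of graphs with no $\mathcal B_{2,12t+11}$ minor has $f_{\mathfrak C}(n)\ge 2^{\Omega((\log n)^t)}$.*

It matters that closure is imposed on the bi-directed part. If it is imposed only on the whole graph, the intermediate rate does occur:

**Theorem 4.** *There is a class of MAGs, closed under marginalizing and conditioning, in which the largest number of minimal collider paths on at most $n$ vertices is $2^{\Theta(\sqrt n\log n)}$.*

These results concern the size of the invariant. Markov equivalence itself can be tested in polynomial time by other criteria (Ali et al., 2009a; Wienöbst et al., 2022).

The closest earlier work counts induced paths, which in a bi-directed graph are the minimal collider paths. Morrison and Scott (2017, Corollary 2.2), whose term "braid" we use, show that at most $3^{n/3}$ induced paths join two given vertices. Case (iii) follows from this. Nguyen, Scott and Seymour (2024) prove that graphs without $s$ disjoint, mutually non-adjacent cycles have polynomially many induced paths. Those graphs fall under case (i), and for them that bound is sharper than ours. Theorem 2 gives a condition for subexponential growth that is both necessary and sufficient, and Theorem 3 shows that a polynomial bound fails in this generality. Gartland and Lokshtanov (2023) prove a similar gap for minimal separators in logically definable hereditary classes.

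We first reduce Theorem 2 to a count of induced paths. The non-endpoints of a minimal collider path form an induced path in the bi-directed part, since a bi-directed chord would give a shorter collider path. Suppose the bi-directed part has $p$ induced paths, counted as sequences and including single vertices. Then the number of minimal collider paths is at most
$$n^2(p+1). \tag{1}$$
This gives the upper bound in (iii). For $k\ge2$ the braid $\mathcal B_{w,k}$ is a MAG with $w^k$ minimal collider paths that meet each layer once, which gives both lower bounds. The three cases are exclusive because $\mathcal B_{2,k}$ is a minor of $\mathcal B_{3,k}$. For the upper bounds in (i) and (ii) it suffices to count induced paths with given endpoints and given length.

Until the proof of Theorem 4, all graphs are bi-directed and have at most $n$ vertices, where $n$ is large. We put $\lambda=\lfloor\log_2n\rfloor+1$. Implied constants depend only on $w$, $k$ and $t$. Two sets of vertices *touch* if they intersect or are joined by an edge, and otherwise they are *anticomplete*. A *section* of a path is a non-empty run of consecutive vertices. An *induced minor* is obtained, as usual, by deleting vertices and contracting edges.

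For $w\ge2$, a *$(w,k)$-chain* is a sequence $L_0,S_1,L_1,\dots,S_k,L_k$ of disjoint non-empty sets of vertices such that:

- each $L_i$ is connected;
- each $S_i$ consists of $w$ vertices, each having a neighbour in $L_{i-1}$ and a neighbour in $L_i$;
- sets that are not consecutive in the sequence are anticomplete.

**Lemma 1.**

*(a) A graph with a $(w,k)$-chain has a $\mathcal B_{w,k}$ minor.*

*(b) A graph with a $\mathcal B_{w,2k+1}$ minor has a $(w,k)$-chain.*

*(c) If an induced minor of $\mathcal G$ has a $(w,k)$-chain, then so does $\mathcal G$.*

*Proof.* (a) Condition on the $L_i$ and marginalize over the vertices outside the chain.

(b) Let $V_1,\dots,V_{2k+1}$ be the layers and $C$ the conditioning set. Put $S_i=V_{2i}$. Let $L_i$ consist of $V_{2i+1}$ and the components of $\mathcal G[C]$ that touch it. Two vertices are adjacent in the minor exactly when they are adjacent in $\mathcal G$ or touch a common component of $\mathcal G[C]$. The three conditions follow.

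(c) Replace each vertex of the chain by the connected set that was contracted to it. For each vertex of $S_i$, take in its set a shortest path from a vertex touching $L_{i-1}$ to a vertex touching $L_i$. Keep the first vertex of this path in $S_i$ and add the others to $L_i$. By minimality the added vertices do not touch $L_{i-1}$, so the result is a chain. $\square$

In $\mathcal B_{2,j}$, the vertices that touch both of two anticomplete connected sets lie in a single layer. Hence $\mathcal B_{2,j}$ has no $(3,1)$-chain and no $\mathcal B_{3,3}$ minor. So case (ii) occurs, for the class of graphs with no $\mathcal B_{3,3}$ minor.

A *$w$-fork from $x$ to $y$* is a set of $w$ induced paths from $x$ to $y$ that share an initial section and then proceed to $w$ distinct vertices. Any two distinct induced paths from $x$ to $y$ form a 2-fork.

**Lemma 2.**

*(a) The vertices of a $w$-fork from $x$ to $y$ contain a $(w,1)$-chain with $x\in L_0$ and $y\in L_1$.*

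*(b) Let $F$ be a family of induced paths from $x$ to $y$ containing no 3-fork. If $K$ contains every vertex that lies on some but not all of these paths, then $|F|\le 2^{|K|/2}$.*

*Proof.* (a) Let $L_0$ be the shared section, $S_1$ the set of next vertices, and $L_1$ the union of the remaining sections. We have $y\notin S_1$, since otherwise every path would proceed directly to $y$. So $L_1$ is connected and contains $y$. It is anticomplete to $L_0$ because the paths are induced, and it is therefore disjoint from $S_1$.

(b) Suppose $|F|>1$. After their longest common initial section, the paths proceed to exactly two vertices $a$ and $b$. A path that proceeds to one of them avoids the other. Hence $a,b\in K$, and both subfamilies satisfy the hypothesis with $K\setminus\{a,b\}$. The result follows by induction. $\square$

The next three lemmas find a long chain from polylogarithmically many forks along one path. The difficulty is that a fork may touch the path in many places.

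**Lemma 3.** *Let $I$ be a path and $X$ a set of at least $q\lambda\ell$ vertices outside $I$, each touching $I$. Suppose that no vertex of $I$ has more than $\ell$ neighbours in $X$. Then there are disjoint sets $X_1,\dots,X_q\subseteq X$ of size $\ell$ and sections $I_1,\dots,I_q$ of $I$ such that $I_i$ is touched by every vertex of $X_i$, and by at most $3\ell$ vertices of $X_1\cup\dots\cup X_q$.*

*Proof.* Choose a shortest section touched by at least $\ell$ vertices of $X$, and remove $\ell$ of these vertices from $X$. Do this $q\lambda$ times. For some $j$, at least $q$ of the chosen sections have between $2^j$ and $2^{j+1}-1$ vertices. Take $q$ of them, with their removed sets $X_1,\dots,X_q$.

All these sets were still present when the first of the $q$ sections was chosen. So a section with fewer than $2^j$ vertices is touched by fewer than $\ell$ vertices of their union. Each $I_i$ is covered by at most two such sections and one further vertex. $\square$

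Ladders of the following kind are studied by Choi and Wiederrecht (2025) in graphs with no large induced star. Here a vertex of $Y$ may have any number of neighbours on the two paths.

**Lemma 4.** *Let $U$ and $U'$ be anticomplete induced paths. Let $Y$ be a set of pairwise non-adjacent vertices outside them, each touching both. Suppose that no vertex of $U\cup U'$ has more than $D$ neighbours in $Y$, where $D$ is a positive integer. Put*
$$r=24w+10,\qquad g(t)=(w+3)\,D\,(2r^3\lambda^3)^t.$$
*If $|Y|\ge g(k)+D$, then there is a $(w,k)$-chain.*

*Proof.* Call $U$ and $U'$ the *rails*. We prove the following by induction on $t$.

> Let $I$ and $J$ be sections of one rail and $I'$ a section of the other. Let $X\subseteq Y$ have at least $g(t)$ vertices, each touching $I$ and $I'$ but not $J$. Then there is a $(w,t)$-chain in which $L_0$ contains $J$ and lies in the smallest section containing $I\cup J$, while all the other sets lie in $I\cup I'\cup X$.

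The lemma follows on taking $I=U$ and $I'=U'$, letting $J$ be one vertex of $U$, and removing its neighbours from $Y$.

For $t=0$ take $L_0=J$. For $t\ge1$ put $\ell=2r^2\lambda\,g(t-1)$, so that
$$g(t)=r\lambda^2\ell\qquad\text{and}\qquad \ell\ge wr^2\lambda+3D.$$
Apply Lemma 3 to $I$ and $X$ with $q=r\lambda$. Then apply it to $I'$ and the $r\lambda\ell$ selected vertices with $q=r$. We obtain a set $Z\subseteq X$ of $r\ell$ vertices. Each $a\in Z$ is assigned sections $I(a)\subseteq I$ and $I'(a)\subseteq I'$, each of which is touched by $a$ and by at most $3\ell$ vertices of $Z$. Call this pair of sections the *type* of $a$. There are at most $r^2\lambda$ types.

For $a,b\in Z$, say that $a$ *hits* $b$ if $a$ touches $I(b)\cup I'(b)$. Each vertex is hit at most $6\ell$ times. So the set $Z_0$ of vertices that hit at most $12\ell$ vertices satisfies
$$|Z_0|\ge r\ell/2=(12w+5)\ell.$$

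Enlarge $J$ one vertex at a time, within the smallest section containing $I\cup J$, until it is touched by $w$ vertices of $Z_0$ of one type. This must happen, because all of $Z_0$ touches $I$ and $|Z_0|\ge wr^2\lambda$. Let $L_0$ be the resulting section, $S_1$ a set of $w$ such vertices, and $(I_1,I_1')$ their type. Let $L^+$ be $L_0$ together with its at most two neighbours on the rail. By the stopping rule, at most $wr^2\lambda+3D\le\ell$ vertices of $Z_0$ touch $L^+$.

Now discard from $Z_0$:

- the at most $12w\ell$ vertices hit by a vertex of $S_1$;
- the at most $3\ell$ vertices that touch $I_1'$;
- the at most $\ell$ vertices that touch $L^+$.

At least $\ell$ vertices remain, and at least $2g(t-1)$ of them share a type $(I_2,I_2')$. Each of these touches $I_2\setminus L^+$, which is a union of at most two sections. So a set $X^*$ of $g(t-1)$ of them touch the same one, say $I^*$.

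Apply the induction hypothesis with $(I_2',I_1',I^*,X^*)$ in place of $(I,J,I',X)$. It gives a chain $L_1,S_2,\dots,L_t$ with $I_1'\subseteq L_1\subseteq I'$ and with all other sets in $I_2'\cup I^*\cup X^*$. By construction this last set is anticomplete to $L_0\cup S_1$. The sets $L_0$ and $L_1$ lie on different rails, and every vertex of $S_1$ has a neighbour in each. Hence $L_0,S_1,L_1,\dots,L_t$ is the required chain. $\square$

**Lemma 5.** *There is an integer $c=c(w,k)$ with the following property. Let $\pi$ be an induced path from $x$ to $y$. Let $A_1,\dots,A_m$ be pairwise anticomplete connected sets such that each $\pi\cup A_j$ contains a $w$-fork from $x$ to $y$. Suppose that no vertex of $\pi$ touches more than $D$ of the $A_j$, where $D$ is a positive integer. If $m\ge cD\lambda^{3k}$, then there is a $(w,k)$-chain.*

*Proof.* Choose $c$ so that $m\ge k(g(k)+2D)$. Each $A_j$ touches $\pi$, since otherwise there would be no fork. Let $T_j$ be the smallest section of $\pi$ containing all vertices of $\pi$ that touch $A_j$. These are intervals, so either $k$ of them are pairwise disjoint or fewer than $k$ vertices meet them all.

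In the first case, let $T_1,\dots,T_k$ be disjoint and in this order along $\pi$. A path from $x$ to $y$ in $\pi\cup A_j$ follows $\pi$ up to the first vertex of $T_j$, and again from the last vertex of $T_j$. So $T_j\cup A_j$ contains a $w$-fork between the endpoints of $T_j$. By Lemma 2(a) it contains a chain $L_j^-,S_j,L_j^+$ with these endpoints in $L_j^-$ and $L_j^+$ respectively. For each $j<k$, merge $L_j^+$, $L_{j+1}^-$ and the vertices of $\pi$ between $T_j$ and $T_{j+1}$. Since $A_j$ touches neither $\pi\setminus T_j$ nor any other $A_i$, the result is a $(w,k)$-chain.

In the second case some vertex $v$ lies in at least $g(k)+2D$ of the $T_j$. At least $g(k)+D$ of the corresponding sets $A_j$ do not touch $v$. Each of these touches both parts $U$ and $U'$ of $\pi-v$. In each, take a shortest path from a vertex touching $U$ to a vertex touching $U'$. By minimality, and because $U$ and $U'$ are anticomplete, this path avoids $U\cup U'$. Contract each such path to a vertex, and apply Lemma 4 and Lemma 1(c). $\square$

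To find the forks we treat paths as words. A *switch* is a pair of distinct words on the same interval of positions that agree in their first letter and in their last. A family $F$ of words *shatters* a set of switches on disjoint intervals if every choice of one word from each switch is realized by some member of $F$.

Inequality (2) below comes from Pajor's (1985) proof of the Sauer–Shelah lemma. Its use in a halving argument follows Alon, Hanneke, Holzman and Moran (2021).

**Lemma 6.** *Let $F$ be a non-empty family of words of one length, at most $n$, over at most $n$ letters. If $F$ shatters no set of $d$ switches, then $\log_2|F|=O(d\lambda^3)$.*

*Proof.* For $h=0,\dots,\lambda$, cut the positions into consecutive *blocks of level $h$*, each of length $2^h$ except perhaps the last. We construct $F=F_0\supseteq F_1\supseteq\dots\supseteq F_\lambda$ so that, within $F_h$, the word on each block of level $h$ is determined by its first and last letters. This is trivial for $h=0$.

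Given $F_{h-1}$, a *piece* is a block of level $h$ together with a word that some member of $F_{h-1}$ has on it. Each block carries at most $n^4$ pieces, so there are at most $n^5$ in all. For $E\subseteq F_{h-1}$, let $s(E)$ be the number of sets of switches, made of pieces, that $E$ shatters. The empty set of switches is counted when $E$ is non-empty, and then $1\le s(E)\le n^{10d}$.

Let $E_R$ be the set of members of $E$ that contain the piece $R$. For every switch $\{R,R'\}$ made of pieces,
$$s(E)\ge s(E_R)+s(E_{R'}). \tag{2}$$
Indeed, a set shattered by $E_R$ or by $E_{R'}$ is shattered by $E$ and has no switch on the block of $R$. If it is shattered by both, then $E$ also shatters the set obtained by adding $\{R,R'\}$.

Put $\kappa=5\lambda+1$, and choose a non-empty $E\subseteq F_{h-1}$ that maximizes $|E|/s(E)^\kappa$. Then $|E|\ge n^{-10d\kappa}|F_{h-1}|$. Call a piece $R$ *light* if $s(E_R)\le s(E)/2$. For a light piece, maximality gives
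$$|E_R|\le 2^{-\kappa}|E|\le |E|/(2n^5).$$
Let $F_h$ consist of the members of $E$ that contain no light piece. Then $|F_h|\ge|E|/2$. By (2) every switch made of pieces has a light piece, so $F_h$ has the required property.

There is only one block of level $\lambda$, so $|F_\lambda|\le n^2$. Hence
$$\log_2|F|\le 2\lambda+\lambda(1+10d\kappa\lambda)=O(d\lambda^3).\qquad\square$$

*Proof of Theorem 2(i).* By Lemma 1(a), a graph $\mathcal G\in\mathfrak C$ has no $(2,k)$-chain. Let $F$ be its family of induced paths of a given length from $x$ to $y$. Put $D=2\lambda$ and $m=c(2,k)D\lambda^{3k}$. By Lemma 6 it suffices to show that $F$ shatters no set of $2m$ switches.

Suppose that it does. Keep every second switch, so that the remaining $m$ intervals are pairwise non-adjacent. Write these switches as $\{R_j^0,R_j^1\}$, and let $A_j$ be the set of vertices in $R_j^0$ or $R_j^1$. Each $A_j$ is connected. The $A_j$ are pairwise anticomplete, because any two words from different switches occur as non-adjacent sections of one induced path.

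For each $\alpha\in\{0,1\}^m$ fix a path $\pi_\alpha\in F$ that realizes $R_1^{\alpha_1},\dots,R_m^{\alpha_m}$. Choose $\alpha$ uniformly at random. Let $v$ be a vertex that touches $u>D$ of the $A_j$, and for each such $j$ mark one of the two words that is touched by $v$. The number of marked words chosen is binomial with parameters $u$ and $1/2$. If $v$ lies on $\pi_\alpha$, then it touches at most two of the chosen words. Thus, for large $n$,
$$\Pr(v\in\pi_\alpha)\le\Bigl(1+u+\tbinom u2\Bigr)2^{-u}\le 2^{-u/2}<1/n.$$
So some $\pi=\pi_\alpha$ has no vertex that touches more than $D$ of the $A_j$.

The words $R_j^0$ and $R_j^1$ are distinct induced paths with the same endpoints, so each has a vertex that the other lacks. Replacing $R_j^{\alpha_j}$ on $\pi$ by its partner therefore gives a walk from $x$ to $y$ that misses a vertex of $\pi$. Hence $\pi\cup A_j$ contains a second induced path from $x$ to $y$, and so a 2-fork. Lemma 5 now gives a $(2,k)$-chain, a contradiction. $\square$

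For case (ii) we use the separator theorem of Korhonen and Lokshtanov (2024, Theorem 1.1). It states that if a graph with $u$ vertices and $e$ edges has no induced minor $\mathcal H_0$, then deleting some $O_{\mathcal H_0}(\sqrt e)$ vertices leaves components with at most $2u/3$ vertices each. As in their algorithms, we first reduce the degrees.

*Proof of Theorem 2(ii).* A graph $\mathcal G\in\mathfrak C$ has no $(3,k)$-chain. Let $F_0$ be its family of induced paths of a given length from $x$ to $y$, assumed non-empty. Write $V(F)$ for the set of vertices used by a family $F$. Put $\beta=2^{n^{-1/5}}$, and choose a non-empty $F\subseteq F_0$ that maximizes $|F|\beta^{-|V(F)|}$. Then
$$|F_0|\le 2^{n^{4/5}}|F|. \tag{3}$$

Let $v$ be a vertex of $\mathcal H=\mathcal G[V(F)]$. By maximality, at most $|F|/\beta$ paths of $F$ avoid $v$. So at least $(1-1/\beta)n^{-2}|F|$ paths contain $v$ and agree on the neighbours of $v$ along the path. These paths avoid all other neighbours of $v$, so maximality gives
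$$(1-1/\beta)\,n^{-2}\le\beta^{\,2-\deg_{\mathcal H}v}.$$
Since $1-1/\beta\ge n^{-1/5}/2$, all degrees in $\mathcal H$ are at most some integer $\Delta=O(n^{1/5}\lambda)$.

Let $\mathcal H_0$ be any fixed graph with a $(3,k)$-chain. By Lemma 1(c) it is not an induced minor of $\mathcal H$. Apply the separator theorem repeatedly, to every component with more than $n^{3/5}$ vertices. Splitting a component of size $u$ costs $O(\sqrt{\Delta/u})$ deleted vertices per vertex of that component. The components containing a given vertex shrink geometrically. So the set $Z$ of all deleted vertices has size
$$O\bigl(n\sqrt{\Delta/n^{3/5}}\bigr)=O(n^{4/5}\lambda),$$
and every component of $\mathcal H-Z$ has at most $n^{3/5}$ vertices.

For each path in $F$, record which vertices of $Z$ it uses and at which positions. Record also the component of $\mathcal H-Z$ that contains each of its at most $|Z|+1$ remaining sections. There are at most $(n+1)^{2|Z|+1}$ possible records. So the paths with the commonest record form a family $E$ with
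$$|F|\le 2^{O(n^{4/5}\lambda^2)}|E|. \tag{4}$$

Fix $\pi\in E$. A component $K$ of $\mathcal H-Z$ occupies the same positions in every member of $E$. Let $E_K$ be the set of sequences obtained from $\pi$ by replacing its entries at those positions with the entries of a member of $E$. Then $|E|\le\prod_K|E_K|$.

Each sequence in $E_K$ is an induced path from $x$ to $y$. Indeed, any two of its entries either occur at the same positions in a single member of $E$, or lie in different components. In the latter case they are neither adjacent nor consecutive.

The paths in $E_K$ differ only within $K$ and are determined by their vertex sets, so $|E_K|\le2^{|K|}$. By Lemma 2(b), $|E_K|\le2^{|K|/2}$ unless $E_K$ contains a 3-fork. The components are connected and pairwise anticomplete, and no vertex touches more than $\Delta+1$ of them. By Lemma 5, only $O(\Delta\lambda^{3k})$ of the families $E_K$ contain a 3-fork. Therefore
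$$\log_2|E|\le n/2+O(\Delta\lambda^{3k}n^{3/5})=n/2+O(n^{4/5}\lambda^{3k+1}).$$
Together with (3) and (4), this proves the bound. $\square$

We turn to the two constructions. The first nests copies of the ruler word $1213121\ldots$. A pattern of this kind underlies the graphs of logarithmic treewidth of Bonamy et al. (2023).

*Proof of Theorem 3.* Let $W(t,h)$ be a single letter if $t=0$ or $h=0$. Otherwise let
$$W(t,h)=W'\,W''\,W',$$
where $W'=W(t,h-1)$ and $W''$ is a copy of $W(t-1,h-1)$ written in new letters. By induction, $W=W(t,h)$ has length at most $3^h$ and uses at least $\binom ht$ letters.

For a non-empty set $X$ of its letters, let $W|_X$ be the word left when all other letters are erased. Let $\mathcal T_X$ be the graph on $X$ that joins distinct letters when they are consecutive somewhere in $W|_X$. We claim that $W|_X$ begins and ends with the same letter, and that $\mathcal T_X$ is a tree of depth at most $t$ rooted at this letter. If $W'|_X$ or $W''|_X$ is empty, this follows directly by induction. Otherwise $\mathcal T_X$ arises by attaching the root of the tree for $W''$ to the root of the tree for $W'$, and the claim again follows. In particular, a path in $\mathcal T_X$ has at most $2t+1$ vertices.

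Write $W=a_1\cdots a_m$. Let $\mathcal G$ have vertices $z_0,\dots,z_m$, and two vertices $p_i,q_i$ *with letter* $a_i$ for each $i=1,\dots,m$. Its edges are
$$z_{i-1}\leftrightarrow p_i\leftrightarrow z_i,\qquad z_{i-1}\leftrightarrow q_i\leftrightarrow z_i,\qquad p_i\leftrightarrow q_j\ \text{ whenever } a_i=a_j.$$
For each letter choose $p$ or $q$, and use that choice at all its occurrences. This gives an induced path from $z_0$ to $z_m$. Thus $\mathcal G$ has at most $3^{h+1}+1$ vertices and at least $2^{\binom ht}$ minimal collider paths. Take $h$ largest with $3^{h+1}+1\le n$, so that $\binom ht=\Omega((\log n)^t)$. By Lemma 1(b), it remains to show that a $(2,k)$-chain in $\mathcal G$ has $k\le6t+4$.

Let $\mathcal H$ be the subgraph induced by such a chain. Let $X$ be the set of letters for which $\mathcal H$ contains both a $p$-vertex and a $q$-vertex. For $a\in X$, call the set of vertices of $\mathcal H$ with letter $a$ a *cluster*. Call the components left by deleting all clusters from $\mathcal H$ *strands*. The definition of $\mathcal G$ gives the following.

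- Each cluster is connected with diameter at most two, and no two clusters touch.
- Each strand is a path whose non-endpoints have degree two in $\mathcal H$.
- A strand passes no occurrence of a letter of $X$. So if it touches two clusters, their letters are adjacent in $\mathcal T_X$.

Take a shortest sequence of clusters and strands in which consecutive terms touch, the first meets $L_0$, and the last meets $L_k$. Clusters and strands alternate, and the letters of the clusters form a path in $\mathcal T_X$. So there are at most $2t+1$ clusters and $2t+2$ strands. Their union is connected, and hence meets every $S_i$.

A cluster meets at most two of the $S_i$, because its diameter is at most two. A strand meets at most one. Otherwise it has a section from some $S_i$ to $S_{i+1}$ whose non-endpoints lie in $L_i$. These have degree two in $\mathcal H$, so they make up all of the connected set $L_i$. Then only two vertices of $S_i\cup S_{i+1}$ have a neighbour in $L_i$, whereas all four must. Hence
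$$k\le2(2t+1)+(2t+2)=6t+4.\qquad\square$$

The proof of Theorem 2(i) used only the absence of a $(2,k)$-chain, so it also applies to the classes usually studied in graph theory.

**Corollary.** *Let a class of undirected graphs be closed under induced minors. Either its members on $n$ vertices have at most $2^{(\log n)^{O(1)}}$ induced paths, or for every $k$ it has a member with $3k+1$ vertices and at least $2^k$ induced paths. In the first case the number need not be polynomial.*

*Proof.* If some member has a $(2,k)$-chain, delete the vertices outside it and contract each $L_i$. This leaves $3k+1$ vertices and at least $2^k$ induced paths. If for some $k$ no member has one, the proof of Theorem 2(i) applies. Finally, the graphs with no $(2,17)$-chain are closed under induced minors by Lemma 1(c), and they include the graphs constructed above for $t=2$. $\square$

*Proof of Theorem 4.* For $k\ge2$, let $\mathcal M_k$ have layers $V_1,\dots,V_{k^2}$, where $|V_i|=k$ if $k$ divides $i$ and $|V_i|=1$ otherwise. Join vertices in equal or consecutive layers by bi-directed edges. Put $a\to b$ whenever $a\in V_i$, $b\in V_j$ and $j\ge i+2$. Add a vertex $x$ with children $V_1$ and a vertex $y$ with children $V_{k^2}$.

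This graph is ancestral. By Richardson and Spirtes (2002, Section 4), it is maximal unless two non-adjacent vertices are joined by a collider path on which every non-endpoint is an ancestor of an endpoint. One endpoint of such a path would be $x$ or $y$, and these have no parents. So all non-endpoints would be ancestors of the other endpoint $b$. But the non-endpoint next to $b$ has an arrowhead on its edge to $b$, which is impossible in an ancestral graph.

Every choice of one vertex from each layer gives a minimal collider path from $x$ to $y$. Thus $\mathcal M_k$ is a MAG with at most $2k^2$ vertices and at least $k^k$ minimal collider paths.

Consider all graphs obtained from the $\mathcal M_k$ by marginalizing over a set $M$ and conditioning on a set $C$. We use the following facts from Richardson and Spirtes (2002, Section 4). The resulting graphs are MAGs, and two successive transformations amount to one, so the class is closed. Adjacencies between the remaining vertices are preserved. Since $\mathcal M_k$ has no undirected edges, an edge between $a$ and $b$ in the new graph has an arrowhead at $a$ exactly when $a$ is not an ancestor of $\{b\}\cup C$ in $\mathcal M_k$.

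It follows that, apart from $x$, $y$ and isolated vertices, the new bi-directed part is an induced subgraph of the bi-directed part of $\mathcal M_k$. Suppose the new graph has at most $n$ vertices. An induced path with three or more vertices in this subgraph runs through consecutive layers, meeting each once. If it meets $j$ of the $k$ large layers, then $n\ge(j-1)k\ge(j-1)^2$. So at most $n^{\sqrt n+1}$ such paths have given endpoints.

Removing $x$ and $y$ cuts any induced path of the new bi-directed part into at most three sections. Hence that part has $n^{O(\sqrt n)}$ induced paths, and (1) gives the upper bound. $\square$

We have not determined which of the classes in case (i) have polynomial growth, nor the best constant, between $1/12$ and $3$, multiplying $k$ in the power of the logarithm.
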